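# Asymptotically Two Bit Errors per Symbol Error: Binary Labelings of Large Multidimensional Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the bit error probability (BEP) of an $N$-dimensional constellation with $2^m$ points can be made by the choice of its $m$-bit labeling. The channel is Gaussian, the input distribution is arbitrary, and detection is maximum likelihood (ML) or maximum a posteriori (MAP). For fixed $N\ge2$, every constellation is shown to have a labeling with at most $2+O(m^{-1/N})$ bit errors per symbol error in the low-noise limit. For constellations from the $E_8$ and Leech lattices with slowly varying input distributions, both the constant $2$ and the exponent $1/N$ are optimal. For such $E_8$ constellations, the minimum BEP is determined asymptotically in $m$ at every fixed noise level. The same labelings lose asymptotically at most one nat per symbol under bit-wise decoding. Hence bit-interleaved coded modulation in $N$ dimensions comes within $1/N$ nat per dimension of capacity as the signal-to-noise ratio tends to infinity. Finally, for large equiprobable cubic constellations at a fixed noise level, the minimum BEP is found up to constant factors, uniformly in the dimension.

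## I. Introduction

The binary labeling of a constellation determines how many bits are lost when a symbol is detected incorrectly. At low noise, the average of this number is called the Gray penalty [2]. It equals one if all nearest neighbors differ in a single bit. For the standard one- and two-dimensional formats such labelings exist, and the binary reflected Gray code is optimal at sufficiently low noise [3], [4].

Dense constellations have no such labeling, because they contain triangles of nearest neighbors. Large lattice constellations are usually labeled by applying a Gray code to each lattice coordinate [5], possibly after a search over bases [6]. The resulting penalty is at least $3.8$ for $E_8$ and at least $26/3$ for the Leech lattice (Example 2). We know of no earlier determination of the optimal penalty for either lattice, and of no general upper bound that is independent of the dimension.

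Alvarado, Agrell, and Brännström [1] found the exact low-noise asymptotics of the symbol error probability (SEP) and the BEP for arbitrary constellations, labelings, and input distributions, under both ML and MAP detection. They left open the optimization of their BEP expressions, and pointed to bit-wise receivers and probabilistic shaping as its applications.

In this paper, we optimize the labeling in the limit of many points in a fixed dimension. Two bit errors per symbol error are then asymptotically sufficient, whatever the dimension, geometry, and input distribution. For $E_8$ and Leech constellations with slowly varying probabilities, two are also necessary. For $E_8$, this remains true when the noise is not small compared with the point spacing. The construction also bounds the rate loss of bit-wise receivers. It requires very large constellations, and we prove that this requirement cannot be removed in general.

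Section II gives the model, and Section III presents two bounds on Hamming distances. The main results are stated and discussed in Section IV, and Section V concludes. The proofs are in the Appendices.

## II. Preliminaries

### A. System Model

The channel is $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$ in $\mathbb R^N$, where $\boldsymbol Z$ is independent of $\boldsymbol X$ and has independent $\mathcal N(0,\sigma^2)$ components. We take $N\ge2$. One-dimensional constellations are included by adding an unused coordinate.

The constellation consists of $M=2^m$ distinct points $\boldsymbol x_i$, used with probabilities $p_i>0$. We write $\delta_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|$ and $d=\min_{i\ne j}\delta_{ij}$.

A *labeling* is a bijection $\boldsymbol x_i\mapsto\boldsymbol c_i$ onto $\{0,1\}^m$, so no redundant bits are allowed. The Hamming distance $d_{\rm H}(\boldsymbol c_i,\boldsymbol c_j)$ is denoted by $\gamma_{ij}$ or $\gamma(\boldsymbol x_i,\boldsymbol x_j)$. The receiver outputs the label of the ML or MAP symbol decision $\hat{\boldsymbol X}$.

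Logarithms are natural unless a base is shown, and $h$ is the binary entropy function.

### B. Error Probability

With $T_{ij}=\Pr\{\hat{\boldsymbol X}=\boldsymbol x_j\mid\boldsymbol X=\boldsymbol x_i\}$, the SEP and BEP are
$$P_{\rm s}(\sigma)=\sum_{i\ne j}p_iT_{ij},\qquad P_{\rm b}(\sigma)=\frac1m\sum_{i\ne j}p_iT_{ij}\gamma_{ij}.$$
By [1, Th. 1],
$$\lim_{\sigma\to0}\frac{mP_{\rm b}(\sigma)}{P_{\rm s}(\sigma)}=G:=\frac{\sum_{\delta_{ij}=d}w_{ij}\gamma_{ij}}{\sum_{\delta_{ij}=d}w_{ij}},\qquad w_{ij}=\begin{cases}p_i&\text{for ML},\\ \sqrt{p_ip_j}&\text{for MAP}.\end{cases}\tag{1}$$
We call $G$ the *Gray penalty*. The minima of $G$ and $P_{\rm b}(\sigma)$ over all labelings are $G^*$ and $P_{\rm b}^*(\sigma)$.

Let $C_1,\dots,C_m$ be the transmitted bits. A bit-wise receiver achieves the rate $H(\boldsymbol X)-\sum_kH(C_k|\boldsymbol Y)$ [7], [8]. This falls short of $I(\boldsymbol X;\boldsymbol Y)$ by
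$$\Delta=\sum_{k=1}^mH(C_k|\boldsymbol Y)-H(\boldsymbol X|\boldsymbol Y).$$

### C. Lattice Constellations

Let $\Lambda$ be $E_8$ ($N=8$) or the Leech lattice ($N=24$) [9]. Its set $\mathcal S$ of minimal vectors has size $\tau=240$ or $\tau=196560$, respectively.

For a constellation in $\Lambda$, or in a translate of it, we regard the input distribution as a function $p$ on the lattice that vanishes outside the constellation. Its variation is
$$\varepsilon(p)=\frac1\tau\sum_{\boldsymbol r\in\mathcal S}\sum_{\boldsymbol x\in\Lambda}|p(\boldsymbol x+\boldsymbol r)-p(\boldsymbol x)|.$$
For the uniform distribution on $2^m$ points of least energy, $\varepsilon(p)=O(2^{-m/N})$. The same holds for a Maxwell–Boltzmann distribution on these points whose width is proportional to the radius of the constellation.

## III. Hamming Distance Bounds

The first lemma applies to all constellations. The second applies to all labelings of the two lattices.

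**Lemma 1.** *Let $\eta=70N^2m^{-1/N}$. Every constellation has a random labeling of the form $\boldsymbol c_i=\boldsymbol e_i\oplus\boldsymbol g_i$, where each $\boldsymbol e_i$ has weight at most one and*
$$\mathbb E\,d_{\rm H}(\boldsymbol g_i,\boldsymbol g_j)\le\eta\,\delta_{ij}/d\qquad\text{for all }i,j.\tag{2}$$
*In particular, $\mathbb E\,\gamma_{ij}\le2+\eta\,\delta_{ij}/d$.*

*Proof:* See Appendix A.

**Lemma 2.** *Let $\Lambda$ be $E_8$ or the Leech lattice, and let $\beta=1/(15\tau^2)$. Let $p\ge0$ be a finitely supported function on $\Lambda$ whose support points carry distinct labels in $\{0,1\}^m$. Then*
$$\frac1\tau\sum_{\boldsymbol r\in\mathcal S}\sum_{\boldsymbol x}\min\{p(\boldsymbol x),p(\boldsymbol x+\boldsymbol r)\}\,\gamma(\boldsymbol x,\boldsymbol x+\boldsymbol r)\ge\bigl(2+\beta m^{-1/N}\bigr)\sum_{\boldsymbol x}p(\boldsymbol x)-(\tau+2)\varepsilon(p).\tag{3}$$

*Proof:* See Appendix B.

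## IV. Large-Constellation Asymptotics of the BEP

### A. Main Results

**Theorem 1.** *For any constellation and input distribution, and for either detector,*
$$G^*\le2+\eta,\qquad \eta=70N^2m^{-1/N}.\tag{4}$$
*Furthermore, for every $\sigma>0$ there is a labeling with*
$$mP_{\rm b}(\sigma)\le2P_{\rm s}(\sigma)+\eta\kappa\qquad\text{and}\qquad\Delta\le1+2\eta\kappa\log m+\frac1m.\tag{5}$$
*Here $\kappa=\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|/d$, which satisfies*
$$\kappa\le\begin{cases}2\sqrt N\sigma/d&\text{for ML},\\ \mathbb E\bigl[(1+2\|\boldsymbol Z\|/d)^{N+1}\bigr]&\text{for MAP}.\end{cases}\tag{6}$$

*Proof:* See Appendix C.

Thus, if $N$ is fixed and $\sigma/d$ is bounded, then $mP_{\rm b}\le2P_{\rm s}+o(1)$ and $\Delta\le1+o(1)$ as $m\to\infty$. Both bounds are uniform over constellations and input distributions. The next theorem shows that the factor $2$ cannot be reduced.

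**Theorem 2.** *The following statements hold for either detector.*

*(a) For any constellation in $E_8$ or the Leech lattice,*
$$2+\beta m^{-1/N}-(\tau+2)\varepsilon(p)\le G^*\le2+70N^2m^{-1/N}.$$
*Hence $G^*\to2$ along any sequence of such constellations with $\varepsilon(p)\to0$. If $\varepsilon(p)=o(m^{-1/N})$, then $G^*=2+\Theta(m^{-1/N})$.*

*(b) Fix the scale of $E_8$, let $\mathcal V$ be its Voronoi cell, and fix any $\sigma>0$. Along any sequence of constellations in $E_8$ with $\varepsilon(p)\to0$,*
$$\lim_{m\to\infty}mP_{\rm b}^*(\sigma)=2\lim_{m\to\infty}P_{\rm s}(\sigma)=2\Pr\{\boldsymbol Z\notin\mathcal V\}.$$

*Proof:* See Appendix D.

For products of pulse amplitude modulation (PAM) constellations, the dimension may also grow.

**Theorem 3.** *Consider the cubic constellation $\{0,d,\dots,(2^K-1)d\}^N$ with equiprobable points, so that $m=NK$. There are positive constants $a_1,a_2,K_0$, depending only on $\sigma/d$, such that for all $N$ and all $K\ge K_0$,*
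$$a_1\Bigl(1+N\frac{\log\log K}{\log K}\Bigr)\le mP_{\rm b}^*(\sigma)\le a_2\Bigl(1+N\frac{\log\log K}{\log K}\Bigr).$$

*Proof:* See Appendix E.

Finally, (5) bounds the gap to capacity of bit-interleaved coded modulation with independent uniform bits.

**Corollary 4.** *Fix $N$. Let $R_N(\mathsf{snr})$ be the supremum of $\frac1N\sum_kI(C_k;\boldsymbol Y)$ over all labeled $N$-dimensional constellations with equiprobable points and average energy at most $N\sigma^2\mathsf{snr}$. Then*
$$\limsup_{\mathsf{snr}\to\infty}\Bigl[\tfrac12\log(1+\mathsf{snr})-R_N(\mathsf{snr})\Bigr]\le\frac1N.$$

*Proof:* See Appendix F.

### B. Discussion

If labels could have $M$ bits, a penalty of $2$ would be obtained by giving every point its own bit. Labelings of unrestricted length have been studied as cut covers of graphs [10], [11]. Theorem 1 shows that the same penalty is approached with only $\log_2M$ bits. Theorem 2 shows that, on $E_8$ and the Leech lattice, this is asymptotically the best possible. For the related problem of embedding grids in the smallest possible hypercube, the classical bound on the worst-case distance grows linearly with the dimension [12].

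The construction combines two known devices. One is the use of a Hamming code to store many bits by changing one position, as in write-once memories [13]. The other is a randomly shifted dyadic grid [14]. The converse starts from the entropy bound for separating systems [15]. A purely local argument cannot yield the constant $2$, since every finite graph with an edge has a labeling, of unrestricted length, with average distance below $2$. We therefore show that each local gain forces a larger loss elsewhere in the lattice.

The results are asymptotic, and the bounds give no improvement at present-day constellation sizes. The slow convergence is inherent in the problem. By Theorem 2(a), the rate $m^{-1/N}$ is exact for the two lattices. By Theorem 3, a bounded number of bit errors per cubic symbol requires $\log K$ to be at least of order $N\log N$. This is also the order at which the remainder in (5) becomes small for ML detection.

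### C. Examples

**Example 1.** In low dimensions, the optimal penalty can be below $2$. Consider a large equiprobable $2^K\times2^K$ rhombus of the hexagonal lattice. Gray-coding its two coordinates gives $G\to4/3$. This is asymptotically optimal, because three distinct words have total pairwise distance at least $4$. For $D_4$, take the points of $\{0,\dots,2^K-1\}^4$ with even sum, and Gray-code $x_1,x_2,x_3$, and $\lfloor x_4/2\rfloor$. This gives $G\to7/4$. △

**Example 2.** Suppose that the $N$ coordinates in some lattice basis are labeled separately. Then $\gamma(\boldsymbol x,\boldsymbol x+\boldsymbol r)$ is at least the number of nonzero coordinates of $\boldsymbol r$.

A hyperplane through the origin contains at most $126$ minimal vectors of $E_8$. Hence $G\ge8\cdot114/240-o(1)=3.8-o(1)$ as $\varepsilon(p)\to0$. For the Leech lattice, a nonzero linear function $s$ is nonzero on a fraction at least $(\mathbb Es^2)^2/\mathbb Es^4=13/36$ of the spherical design $\mathcal S$. Hence $G\ge26/3-o(1)$.

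By Theorem 2, optimal labelings reduce the low-noise BEP by asymptotic factors of at least $1.9$ and $13/3$, respectively, compared with every choice of basis. △

**Example 3.** With a Gray code in each coordinate, the constellation of Theorem 3 has $mP_{\rm b}\ge NQ(d/(2\sigma))$, where $Q$ is the Gaussian tail function. For every fixed $\sigma/d$, this exceeds the optimum by an unbounded factor as $N$ and $K$ both grow. Gray labeling is therefore not order-optimal even for uncoded PAM, once several symbols may be labeled jointly. △

## V. Conclusions

In any fixed dimension, large constellations can be labeled so that
$$P_{\rm b}(\sigma)\le\frac{2P_{\rm s}(\sigma)+o(1)}{m},$$
provided that $\sigma/d$ stays bounded. This holds for any input distribution and for both ML and MAP detection. With slowly varying probabilities, the factor $2$ is optimal for $E_8$ at every fixed noise level, and for the Leech lattice in the low-noise limit.

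We have not determined the optimal penalty of $D_4$, or the minimum BEP of the Leech lattice at a fixed noise level. Nor do we know whether the constant in Corollary 4 is sharp for large $N$.

## Appendix A: Proof of Lemma 1

*Labeling the integers.* Let $J=\lfloor\log_2(m+1)\rfloor$, so that $2^J>m/2$. Let $\mathbf H$ be the binary $J\times m$ matrix whose $s$th column is the binary expansion of $s$ for $s<2^J$, and is zero otherwise. Let $\boldsymbol u_1,\dots,\boldsymbol u_m$ be the unit vectors, and let $\boldsymbol u_0=\boldsymbol 0$.

The kernel of $\mathbf H$ has a basis $\boldsymbol b_J,\dots,\boldsymbol b_{m-1}$ of words of weight at most $3$, chosen as follows:

- For $s\ge2^J$, take $\boldsymbol u_s$.
- For $s<2^J$ not a power of two, take $\boldsymbol u_s\oplus\boldsymbol u_{s'}\oplus\boldsymbol u_{s-s'}$, where $s'$ is the largest power of two below $s$.

These $m-J$ words lie in the kernel and have distinct last nonzero positions, so they form a basis.

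Assign to the integer $a=\sum_{t<m}a_t2^t$ the word $\boldsymbol e\oplus\boldsymbol g$, where
$$\boldsymbol e=\boldsymbol u_{a\bmod2^J},\qquad\boldsymbol g=\bigoplus_{t\ge J}a_t\boldsymbol b_t.\tag{7}$$
The syndrome of this word determines $a\bmod2^J$. This determines $\boldsymbol g$, and hence the other digits. Thus (7) is a bijection.

*Numbering the points.* For $\ell=0,\dots,m$, take nested grids of half-open cubes of side $2^\ell d/\sqrt N$. Translate them all by one vector, chosen uniformly in a cube of level $m$. Let the whole space be the only cell of level $m+1$.

A cell of level $0$ contains at most one constellation point, so a cell of level $\ell$ contains at most $2^{N\ell}$. Number the points so that every cell receives consecutive numbers. Add an independent uniform integer modulo $M$ to all numbers, and apply (7).

Fix $i\ne j$. The grid of level $\ell$ separates the two points with probability at most
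$$\frac{\sqrt N\,\|\boldsymbol x_i-\boldsymbol x_j\|_1}{2^\ell d}\le\frac{N\delta_{ij}}{2^\ell d}.$$
The lowest level at which they share a cell therefore equals $\ell\ge1$ with probability at most $2N2^{-\ell}\delta_{ij}/d$. In that case, their numbers before the cyclic shift differ by less than $2^{N\ell}$. After the shift, their $t$th digits differ with probability at most $\min\{1,2^{N\ell-t}\}$. Overall, the $t$th digits differ with probability at most
$$\frac{2N\delta_{ij}}d\sum_{\ell\ge1}2^{-\ell}\min\{1,2^{N\ell-t}\}\le\frac{8N\delta_{ij}}d\,2^{-t/N}.$$
Here the sum was split at $\ell=t/N$ into two geometric series, using $N\ge2$.

Each differing digit $t\ge J$ contributes at most $3$ to $d_{\rm H}(\boldsymbol g_i,\boldsymbol g_j)$. Moreover,
$$\sum_{t\ge J}2^{-t/N}\le2N\,2^{-J/N}\le2\sqrt2\,Nm^{-1/N}.$$
Since $3\cdot8\cdot2\sqrt2<70$, (2) follows. ∎

## Appendix B: Proof of Lemma 2

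Call two lattice points *adjacent* if their difference lies in $\mathcal S$. We use the following standard facts [9, Ch. 14], [16].

- The graph induced on $\mathcal S$ is regular of degree $\nu=56$ for $E_8$ and $\nu=4600$ for the Leech lattice. Equivalently, adjacent points have $\nu$ common neighbors.
- The set $\mathcal S$ is a spherical $7$-design and $11$-design, respectively, and carries an association scheme.
- The eigenvalues of the graph are $56,28,8,-2,-4$ and $4600,2300,1000,350,76,-10,-20$, respectively. The first two eigenspaces consist of the constant functions and the linear functions.

### Step 1: An isoperimetric inequality on $\mathcal S$

For $A\subset\mathcal S$, let $\psi(A)$ be the number of edges between $A$ and $\mathcal S\setminus A$, divided by $\nu$. Define
$$\Phi(k,l)=\frac{(k+l)\,h\bigl(k/(k+l)\bigr)}{\log(k+l)}.$$
We claim that if $k=|A|$ satisfies $4\le k\le\tau/2$, then
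$$\psi(A)-\Phi(k,\tau-k)\ge\begin{cases}k/100,&k<\nu/2,\\ 3/2,&k\ge\nu/2.\end{cases}\tag{8}$$

Put $u=k/\tau$. Since $-(1-u)\log(1-u)\le u-u^2/2$,
$$\frac{\Phi(k,\tau-k)}k\le\frac{1-\log u-u/2}{\log\tau}.\tag{9}$$
A point of $A$ has at most $k-1$ neighbors in $A$. Hence, for any $k\ge1$,
$$\psi(A)/k\ge1-(k-1)/\nu.\tag{10}$$

For a second bound, equip $\mathcal S$ with the uniform distribution. Let $\omega$ be the squared norm of the projection of $1_A$ onto the linear functions. Let $\lambda$ be the third eigenvalue divided by $\nu$, that is, $1/7$ or $5/23$. Expanding $1_A$ in eigenfunctions gives
$$\psi(A)/k\ge(1-\lambda)(1-u)-(\tfrac12-\lambda)\,\omega/u.\tag{11}$$

We have $\sqrt\omega=\mathbb E[1_As]\le\mathbb E[1_As_+]$ for some linear function $s$ with $\mathbb Es^2=1$. The distribution of $s$ is symmetric, so the Cauchy–Schwarz inequality gives $\omega\le u/2$.

For $E_8$, the design property gives $\mathbb Es^4=12/5$ and $\mathbb Es^6=8$. Hölder's inequality then gives $\omega\le u\sqrt{6u/5}$. Furthermore, by Cauchy–Schwarz and $(|s|+1)^2\le2(s^2+1)$,
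$$\Bigl(\frac75\Bigr)^2=\bigl(\mathbb E(s^2-1)^2\bigr)^2\le\mathbb E(|s|-1)^2\cdot2\,\mathbb E\bigl[(s^2+1)(s^2-1)^2\bigr]=\frac{112}5\bigl(1-\mathbb E|s|\bigr).$$
Hence $\mathbb E|s|\le73/80$, and $\omega\le(\mathbb E|s|)^2/4\le5/24$.

Each resulting lower bound on $\psi(A)/k$ is concave in $\sqrt u$. The right side of (9) is convex in $\sqrt u$, and so are the margins $1/100$ and $3/(2k)$. It is therefore enough to check the two endpoints of each range in Table I. In every case, the lower bound exceeds the sum of the last two columns. For the Leech lattice, $k/100\ge3/2$ whenever $k\ge\nu/2$. This proves (8).

**Table I.** Values at the endpoints of each range. Lower bounds are rounded down, and the other entries are rounded up.

| Lattice | Range of $k$ | Bound used | Lower bound on $\psi/k$ | Right side of (9) | Margin |
|---|---|---|---|---|---|
| $E_8$ | 4–20 | (10) | 0.946, 0.660 | 0.928, 0.629 | 0.010, 0.010 |
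| $E_8$ | 20–28 | (11), $\omega\le u\sqrt{6u/5}$ | 0.672, 0.623 | 0.629, 0.564 | 0.010, 0.010 |
| $E_8$ | 28–50 | (11), $\omega\le u\sqrt{6u/5}$ | 0.623, 0.500 | 0.564, 0.450 | 0.054, 0.030 |
| $E_8$ | 50–100 | (11), $\omega\le u/2$ | 0.500, 0.321 | 0.450, 0.305 | 0.030, 0.015 |
| $E_8$ | 100–120 | (11), $\omega\le5/24$ | 0.321, 0.279 | 0.305, 0.264 | 0.015, 0.013 |
| Leech | 4–1000 | (10) | 0.999, 0.782 | 0.969, 0.516 | 0.010, 0.010 |
| Leech | 1000–98280 | (11), $\omega\le u/2$ | 0.637, 0.250 | 0.516, 0.119 | 0.010, 0.010 |

### Step 2: Two properties of $\Phi$

Let $4\le k\le\tau/2$. We show that
$$\Phi(k,\tau-k)\ge3+3k/\nu,\tag{12}$$
and that, for integers $0\le k'\le k$ and $0\le l'\le\tau-k$ with $k'+l'\ge2$,
$$\Phi(k,\tau-k)\ge\Phi(k',l')+3(k-k')/\nu.\tag{13}$$

With $t=a+l$,
$$\frac{\partial\Phi(a,l)}{\partial l}=\frac{\log(t/l)-h(a/t)/\log t}{\log t},$$
and the symmetric formula holds for $\partial\Phi/\partial a$. Since $a/t\le\log(t/l)$, we have $h(a/t)\le\log(t/l)\,(1+\log(t/a))$. So $\Phi(a,l)$ increases in $l$ when $a\ge3$. Also, if $a\le l$ and $\tau/2\le t\le\tau$, then
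$$\frac{\partial\Phi(a,l)}{\partial a}\ge\frac{\log2}{\log\tau}\Bigl(1-\frac1{\log(\tau/2)}\Bigr)\ge\frac3\nu.$$

These two facts give (13) for $k'\ge3$. They also give (12), because $\Phi(4,120)>3.6>3+12/\nu$. For $k'\le2$, the bound $h(x)\le x\log(e/x)$ gives $\Phi(k',l')\le3$, so (13) follows from (12).

### Step 3: Labelings of $\mathcal S$

Give the points of $\mathcal S$ distinct labels, and let $\boldsymbol c^*$ be a bit-wise majority word. Let $A_b$ be the set of points whose $b$th bit differs from that of $\boldsymbol c^*$. Then $k_b=|A_b|\le\tau/2$. The sum of Hamming distances over the edges of $\mathcal S$, divided by $\nu$, is
$$W=\sum_b\psi(A_b).$$
We claim the following.

1. $W\ge\tau-1$, and $W\ge\tau$ unless $\boldsymbol c^*$ is one of the labels.
2. If $W<\tau+3/2$, then every $k_b<\nu/2$, and some label is within distance one of $\boldsymbol c^*$.

Add $\boldsymbol c^*$ to all labels, so that $\boldsymbol c^*=\boldsymbol 0$. Call bit $b$ *small* if $1\le k_b\le3$, and *large* if $k_b\ge4$. Let $\mathcal S_1$ be the union of the sets $A_b$ over small bits. Let $\mathcal S_0=\mathcal S\setminus\mathcal S_1$, and put $n_i=|\mathcal S_i|$. Define
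$$E=\sum_{b\text{ small}}k_b-n_1\ge0,\qquad F=\sum_{b\text{ large}}|A_b\cap\mathcal S_1|.$$

Each $A_b$ contains at most one label of weight one. If a label of weight at least two has ones in $a\ge1$ small bits and $l$ large bits, then $a\le2(a-1)+l$. Summing over such labels gives $\sum_{b\text{ small}}(k_b-1)\le2E+F$. By (10),
$$\sum_{b\text{ small}}\psi(A_b)\ge n_1+E-\frac3\nu(2E+F)\ge n_1+\frac E2-\frac{3F}\nu.\tag{14}$$

Suppose that there is a large bit. The points of $\mathcal S_0$ are distinguished by the large bits alone. Put $k_b'=|A_b\cap\mathcal S_0|$, so that $n_0-k_b'\le\tau-k_b$. If $n_0\ge2$, subadditivity of entropy for a uniform point of $\mathcal S_0$ gives $n_0\le\sum_{b\text{ large}}\Phi(k_b',n_0-k_b')$. Then (13) yields
$$\sum_{b\text{ large}}\Phi(k_b,\tau-k_b)\ge n_0+\frac{3F}\nu.$$
If $n_0\le1$, the same inequality follows from (12). Adding (14),
$$W\ge\tau+\frac E2+\sum_{b\text{ large}}\bigl[\psi(A_b)-\Phi(k_b,\tau-k_b)\bigr].\tag{15}$$

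If there is no large bit, then $F=0$, and $\mathcal S_0$ can contain only a point labeled $\boldsymbol 0$. In this case (14) gives (15), with one subtracted from the right side if $\boldsymbol 0$ is a label.

Claim 1 now follows from (8). If some $k_b\ge\nu/2$, then (8) and (15) give $W\ge\tau+3/2$. Suppose instead that every $k_b<\nu/2$ and that all labels have weight at least two. Then $E+\sum_{b\text{ large}}k_b\ge\tau$, so $W\ge\tau+\tau/100>\tau+3/2$. This proves Claim 2.

### Step 4: From neighborhoods to the lattice

For a finite set $B\subset\Lambda$, let $\partial B$ be the set of pairs $(\boldsymbol x,\boldsymbol r)\in B\times\mathcal S$ with $\boldsymbol x+\boldsymbol r\notin B$.

Let $B$ carry distinct labels. Call $\boldsymbol x\in B$ *interior* if $\boldsymbol x+\mathcal S\subset B$. At most $|\partial B|$ points of $B$ are not interior. For interior $\boldsymbol x$, apply Step 3 to $\boldsymbol x+\mathcal S$, which defines $W(\boldsymbol x)$ and $\boldsymbol c^*(\boldsymbol x)$. Every edge lies in $\nu$ neighborhoods, so
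$$\sum_{\text{edges in }B}\gamma\ \ge\sum_{\boldsymbol x\text{ interior}}W(\boldsymbol x).\tag{16}$$

Call an interior point *quiet* if $W(\boldsymbol x)<\tau+3/2$, and *deficient* if $W(\boldsymbol x)<\tau$. Let $U$ be the number of points of $B$ that are not quiet, including those that are not interior.

Adjacent quiet points have the same majority word. Indeed, suppose that their majority words differed in bit $b$. Each of their $\nu$ common neighbors would disagree with one of the two words in that bit, contradicting Claim 2. Thus $\boldsymbol c^*$ is constant on each connected component $\mathcal Q$ of quiet points.

For each $\boldsymbol r\in\mathcal S$, every line parallel to $\boldsymbol r$ that meets $\mathcal Q$ contributes a pair to $\partial\mathcal Q$. We use this observation twice.

First, let $\mathcal Q$ contain $D$ deficient points. By Claim 1, all of them are adjacent to the unique point labeled $\boldsymbol c^*$, so they lie on a sphere. A line contains at most two of them. For each of them, at most $\nu+1$ others differ from it by a multiple of a minimal vector, namely its $\nu$ neighbors on the sphere and its antipode. Hence
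$$|\partial\mathcal Q|\ge(\tau-\nu-1)D\ge\tfrac34\tau D.\tag{17}$$

Second, by Claim 2, every point of $\mathcal Q$ is adjacent to one of the at most $m+1$ points whose labels are within distance one of $\boldsymbol c^*$. Thus $|\mathcal Q|\le2\tau m$. Choose $N$ linearly independent minimal vectors. By the Loomis–Whitney inequality [17], at least $|\mathcal Q|^{1-1/N}$ lines parallel to one of them meet $\mathcal Q$. Since $(2\tau)^{1/N}<4$,
$$|\partial\mathcal Q|\ge\tfrac14m^{-1/N}|\mathcal Q|.\tag{18}$$

Every pair in $\partial\mathcal Q$ leads to a point of $B$ that is not quiet. Therefore $\sum_{\mathcal Q}|\partial\mathcal Q|\le\tau U$. By (17), there are at most $4U/3$ deficient points in total. By (18), $|B|\le U+4\tau m^{1/N}U\le5\tau m^{1/N}U$. Since $W\ge\tau-1$ at every deficient point, (16) gives
$$\sum_{\text{edges in }B}\gamma\ \ge\tau|B|+\frac32U-\frac43U-\Bigl(\tau+\frac32\Bigr)|\partial B|\ \ge\Bigl(\tau+\frac{m^{-1/N}}{30\tau}\Bigr)|B|-(\tau+2)|\partial B|.$$

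Finally, take $B_t=\{\boldsymbol x:p(\boldsymbol x)>t\}$, multiply by $2/\tau$, and integrate over $t>0$. Since $\int|B_t|\,dt=\sum_{\boldsymbol x}p(\boldsymbol x)$ and $\int|\partial B_t|\,dt=\tau\varepsilon(p)/2$, this gives (3). ∎

## Appendix C: Proof of Theorem 1

Averaging (1) over the random labeling of Lemma 1 gives (4).

By (2), some realization of that labeling satisfies
$$\zeta:=\sum_{i,j}p_iT_{ij}\,d_{\rm H}(\boldsymbol g_i,\boldsymbol g_j)\le\eta\kappa.$$
For this labeling, $mP_{\rm b}\le2P_{\rm s}+\zeta$, which is the first part of (5).

Write the transmitted label as $C_k=E_k\oplus G_k$, as in Lemma 1. Then $H(C_k|\boldsymbol Y)\le H(E_k|\boldsymbol Y)+H(G_k|\boldsymbol Y)$. The events $\{E_k=1\}$ are disjoint and determined by $\boldsymbol X$. The inequality $h(q)\le q\log(1/q)+q$ therefore gives
$$\sum_kH(E_k|\boldsymbol Y)\le H(\boldsymbol X|\boldsymbol Y)+1.$$
By Fano's inequality and the concavity of $h$,
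$$\sum_kH(G_k|\boldsymbol Y)\le m\,h(\zeta/m)\le2\zeta\log m+\frac1m.$$
The last step uses $h(x)\le x\log(1/a)+a$ with $a=m^{-2}$. This proves the second part of (5).

For ML detection, $\|\boldsymbol X-\hat{\boldsymbol X}\|\le2\|\boldsymbol Z\|$, which gives the first case of (6).

For MAP detection, let $f$ be the noise density. At most $(1+2\rho/d)^N$ constellation points lie within distance $\rho$ of a given $\boldsymbol y$. Each of their weights $p_if(\boldsymbol y-\boldsymbol x_i)$ is at most the weight of the MAP decision. Hence
$$\Pr\{\|\boldsymbol Y-\hat{\boldsymbol X}\|>\rho,\ \|\boldsymbol Z\|\le\rho\}\le\Bigl(1+\frac{2\rho}d\Bigr)^N\sum_jp_j\int_{\|\boldsymbol y-\boldsymbol x_j\|>\rho}f(\boldsymbol y-\boldsymbol x_j)\,d\boldsymbol y.$$
The last sum equals $\Pr\{\|\boldsymbol Z\|>\rho\}$. Integrating over $\rho$, with $V=2\|\boldsymbol Z\|/d$, gives
$$\kappa\le\mathbb E\Bigl[V+\frac{(1+V)^{N+1}-1}{2(N+1)}\Bigr]\le\mathbb E\bigl[(1+V)^{N+1}\bigr].\qquad\blacksquare$$

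## Appendix D: Proof of Theorem 2

The condition $\varepsilon(p)\to0$ forces $m\to\infty$, because $\varepsilon(p)\ge2\max_ip_i\ge2/M$.

*Part (a).* The upper bound is (4). If the constellation contains no adjacent pair, then $\varepsilon(p)=2$ and the lower bound is trivial. Otherwise, $d$ is the minimum distance of the lattice. For both detectors, $w_{ij}\ge\min\{p_i,p_j\}$ and $\sum_{\delta_{ij}=d}w_{ij}\le\tau$. The lower bound then follows from (1) and Lemma 2.

*Part (b).* Let $T(\boldsymbol v)=\Pr\{\boldsymbol Z\in\mathcal V+\boldsymbol v\}$. Let $\boldsymbol q=\boldsymbol q(\boldsymbol y)$ be the point of $E_8$ nearest to $\boldsymbol y$. We first show that, for both detectors,
$$\Pr\{\hat{\boldsymbol X}\ne\boldsymbol q(\boldsymbol Y)\}\to0.\tag{19}$$

With $f$ the noise density, define
$$e(\boldsymbol y)=\sum_{\boldsymbol x\in E_8}|p(\boldsymbol x)-p(\boldsymbol q)|\,f(\boldsymbol y-\boldsymbol x).$$
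Then $\int e=\sum_{\boldsymbol v}T(\boldsymbol v)\sum_{\boldsymbol x}|p(\boldsymbol x+\boldsymbol v)-p(\boldsymbol x)|$. Each inner sum is at most $2$, and it tends to zero because $\mathcal S$ generates $E_8$. By dominated convergence, $\int e\to0$.

Let $g(\boldsymbol y)=f(\boldsymbol y-\boldsymbol q)-\max_{\boldsymbol x\in E_8\setminus\{\boldsymbol q\}}f(\boldsymbol y-\boldsymbol x)$. This function is periodic and almost everywhere positive. If the MAP decision differs from $\boldsymbol q$, then $p(\boldsymbol q)g(\boldsymbol y)\le e(\boldsymbol y)$. The same holds for ML, where a different decision implies $p(\boldsymbol q)=0$ or $g(\boldsymbol y)=0$.

The density of $\boldsymbol Y$ is at most $Ap(\boldsymbol q)+e(\boldsymbol y)$, where $A=\sup_{\boldsymbol y}\sum_{\boldsymbol x\in E_8}f(\boldsymbol y-\boldsymbol x)<\infty$. For any $\theta>0$, the probability in (19) is therefore at most
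$$A\operatorname{vol}\{\boldsymbol y\in\mathcal V:g(\boldsymbol y)\le\theta\}+(1+A/\theta)\int e.$$
Letting $m\to\infty$ and then $\theta\to0$ proves (19). Consequently, $P_{\rm s}\to\Pr\{\boldsymbol Z\notin\mathcal V\}$, and the upper bound on $mP_{\rm b}^*$ follows from Theorem 1.

For the lower bound, fix $\theta>0$. Let $p'$ equal $p$ at the points $\boldsymbol x$ with $\Pr\{\hat{\boldsymbol X}\ne\boldsymbol q(\boldsymbol Y)\mid\boldsymbol X=\boldsymbol x\}\le\theta$, and let it be zero elsewhere. By (19) and Markov's inequality, $\sum|p-p'|\to0$. For every labeling,
$$mP_{\rm b}\ge\sum_{\boldsymbol v\ne\boldsymbol 0}(T(\boldsymbol v)-\theta)_+\,D(\boldsymbol v),\qquad D(\boldsymbol v)=\sum_{\boldsymbol x}\min\{p'(\boldsymbol x),p'(\boldsymbol x+\boldsymbol v)\}\,\gamma(\boldsymbol x,\boldsymbol x+\boldsymbol v).\tag{20}$$
Only a fixed finite set of vectors $\boldsymbol v$ contributes.

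After rescaling, $E_8$ is a set of octonions closed under multiplication, and $\mathcal S$ is its set of elements of norm one [18]. Octonion multiplication is bilinear and satisfies $\|\boldsymbol v\boldsymbol w\|=\|\boldsymbol v\|\|\boldsymbol w\|$. This has two consequences.

First, for $\boldsymbol r\in\mathcal S$, the map $\boldsymbol v\mapsto\boldsymbol v\boldsymbol r$ is a linear isometry of $E_8$ onto itself, so it preserves $T$. In (20), we may therefore replace $D(\boldsymbol v)$ by $\frac1{240}\sum_{\boldsymbol r\in\mathcal S}D(\boldsymbol v\boldsymbol r)$.

Second, for $\boldsymbol v\ne\boldsymbol 0$, the sublattice $\boldsymbol vE_8$ is similar to $E_8$, and its minimal vectors are the $\boldsymbol v\boldsymbol r$. Apply Lemma 2 to $p'$ on each coset of this sublattice, and add the results. This gives
$$\frac1{240}\sum_{\boldsymbol r}D(\boldsymbol v\boldsymbol r)\ge2\sum_{\boldsymbol x}p'(\boldsymbol x)-\frac{242}{240}\sum_{\boldsymbol r}\sum_{\boldsymbol x}|p'(\boldsymbol x+\boldsymbol v\boldsymbol r)-p'(\boldsymbol x)|=2-o(1),$$
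uniformly over labelings.

Hence $\liminf mP_{\rm b}^*\ge2\sum_{\boldsymbol v\ne\boldsymbol 0}(T(\boldsymbol v)-\theta)_+$. Letting $\theta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* Put $N_0=\lfloor\log K/(3\log\log K)\rfloor$. Divide the coordinates into $\lceil N/N_0\rceil$ groups of size at most $N_0$, and label each group separately.

For a group of size $n\ge2$, we have $K^{1/n}\ge(\log K)^3\ge n^3$. By (5) and (6), the group can be labeled with at most $2+140\sigma/d$ expected bit errors. For a group of size one, a Gray code gives at most $2\sigma/d$. Summing over the groups proves the upper bound.

*Lower bound.* We have $mP_{\rm b}\ge P_{\rm s}\ge Q(d/(2\sigma))$, which accounts for the constant term.

For the other term, let $\boldsymbol X'$ be a conditionally independent copy of $\boldsymbol X$ given $\boldsymbol Y$. By the triangle inequality,
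$$\mathbb E\,\gamma(\boldsymbol X,\boldsymbol X')\le2mP_{\rm b}.\tag{21}$$
The transition matrix from $\boldsymbol X$ to $\boldsymbol X'$ is $R^{\otimes N}$. With $f$ the scalar noise density and $z$ ranging over the PAM points,
$$R(x,x')=\int\frac{f(y-x)f(y-x')}{\sum_zf(y-z)}\,dy.$$
This matrix is symmetric, stochastic, and positive semidefinite. Extending the denominator to $z\in d\mathbb Z$ shows that $R(x,x+d)\ge\rho$, where $\rho\in(0,1)$ depends only on $\sigma/d$.

Let $L$ be the largest power of two not exceeding $(\log K)^{1/3}$. For large $K$, we have $L\ge4$, and $L$ divides $2^K$. Split the PAM points into blocks of $L$ consecutive points, and let $\Pi$ average over each block. For any function $\phi$,
$$\phi^{\mathsf T}(I-R)\phi\ge\rho\sum_x\bigl(\phi(x+d)-\phi(x)\bigr)^2\ge\frac\rho{L^2}\|\phi-\Pi\phi\|^2.$$
Thus $0\preceq R\preceq\tilde R:=(1-a)I+a\Pi$, where $a=\rho/L^2$. It follows that $R^{\otimes N}\preceq\tilde R^{\otimes N}$.

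A bit with indicator function $\phi$ changes between $\boldsymbol X$ and $\boldsymbol X'$ with probability $2\,\mathbb E[\phi\,(I-R^{\otimes N})\phi]$. Replacing $R$ by $\tilde R$ can therefore only decrease this probability. The kernel $\tilde R^{\otimes N}$ acts separately on each cube formed by a product of blocks.

We now use the following hypercontractive inequality [19, Ths. 3.5 and A.1]. For the uniform distribution on $L$ points, the operator $e^{-t}I+(1-e^{-t})\Pi$ is a contraction from the $q$-norm to the $2$-norm, where
$$q=1+e^{-4\alpha_0t},\qquad\alpha_0=\frac{1-2/L}{\log(L-1)}.$$
The same holds for its tensor powers. Choose $e^{-2t}=1-a$, so that the square of this operator is $\tilde R$. For an indicator $\phi$ of density $u$ in one cube, we obtain
$$\mathbb E[\phi\,\tilde R^{\otimes N}\phi]\le u^{2/q}=u^{1+\tanh(2\alpha_0t)}.$$
For large $K$,
$$\tanh(2\alpha_0t)\ge\frac{a}{4\log L}\ge\frac1{2\log K}.$$

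Fix a cube, and let $u_k\le1/2$ be the density of the minority value of bit $k$ in it. If $u_k\ge K^{-2}$, then under $\tilde R^{\otimes N}$ the bit changes with probability at least
$$2u_k\bigl(1-u_k^{1/(2\log K)}\bigr)\ge\frac{u_k\log(1/u_k)}{2\log K}\ge\frac{h(u_k)}{4\log K}.$$
The labels in the cube are distinct, so $\sum_kh(u_k)\ge N\log L$. For large $K$, the bits with $u_k<K^{-2}$ contribute at most $NKh(K^{-2})\le N$ to this sum. Averaging over the cubes and using (21),
$$mP_{\rm b}\ge\frac{N(\log L-1)}{8\log K}.$$
Since $\log L\ge\frac13\log\log K-\log2$, the lower bound follows. ∎

## Appendix F: Proof of Corollary 4

We use equiprobable Gaussian-like constellations, in the spirit of [20]. Let $P=\sigma^2\mathsf{snr}$, and fix $A,\theta>0$. Let $V$ be $\mathcal N(0,P)$ conditioned on $|V|\le A\sqrt P$.

Divide the range of $V$ into $2^K$ equiprobable intervals, where $K$ is the least integer for which all lengths are at most $\theta\sigma$. Let $X$ be the conditional mean of $V$ given its interval. Then $\mathbb EX^2\le P$, and $K\to\infty$ as $P\to\infty$.

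The density of $V$ varies by a factor of at most $e^{A^2/2}$. By the minimality of $K$, all intervals have length at least $\theta\sigma e^{-A^2/2}/2$ when $P$ is large. The values of $X$ are then at least $\theta\sigma e^{-A^2}/2$ apart. So $\sigma/d$ is bounded for the $N$-fold product constellation, and Theorem 1 gives labelings with $\Delta\le1+o(1)$.

It remains to bound the mutual information. Let $Z\sim\mathcal N(0,\sigma^2)$ be independent of $V$, and let $e^{-\varphi}$ be the density of $X+Z$. As for any Gaussian mixture, $\varphi''\le1/\sigma^2$. Write $\mathsf h$ for differential entropy. Since $\mathbb E[V-X\mid X,Z]=0$, Taylor's formula gives
$$\mathsf h(V)\le\mathsf h(V+Z)\le\mathbb E\,\varphi(V+Z)\le\mathsf h(X+Z)+\theta^2/2.$$
Moreover, $\mathsf h(V)=\frac12\log(2\pi eP)-c_A$, where $c_A$ does not depend on $P$ and tends to zero as $A\to\infty$. Therefore
$$R_N(\mathsf{snr})\ge\frac12\log\mathsf{snr}-c_A-\frac{\theta^2}2-\frac{1+o(1)}N.$$
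Letting $\mathsf{snr}\to\infty$, and then $\theta\to0$ and $A\to\infty$, completes the proof. ∎
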